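\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{named}[2]{\par\medskip\noindent\textbf{#1} (#2)\textbf{.}\ }{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\klbf}{\kappa_{\mathrm{lbf}}}
\newcommand{\kmdc}{\kappa_{\mathrm{mdc}}}
\newcommand{\klbd}{\kappa_{\mathrm{lbd}}}
\newcommand{\kdec}{\kappa_{\mathrm{dec}}}
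\newcommand{\kloj}{\kappa_{\mathrm{loj}}}
\newcommand{\Rmax}{\textsf{R-max}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf Trust-region radius updates without bounded expansion:\\
exact thresholds for first-order convergence and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieussec and Bastin proved that a trust-region method with model Hessians $\norm{H_k}\le M_k$, where $M_k$ is non-decreasing and $\sum_k1/M_k=\infty$, satisfies $\liminf_k\norm{\nabla f(x_k)}=0$ under three conditions on its radius: a lower bound, contraction after a failure, and bounded expansion after a success. They asked whether the expansion factor may grow, and whether a cap on the radius can replace it.

We answer both questions with one criterion, which is necessary and sufficient for arbitrary non-decreasing bounds on the Hessians, the expansion factors and the radii. The series in the criterion also determines the worst-case complexity. With a cap alone, convergence is guaranteed exactly when $\sum_k1/(M_k\ln(1+M_k))=\infty$. Linear Hessian growth is thus allowed, but the worst case is then $\exp\exp\Theta(\eps^{-2})$ iterations. The lower bounds are attained on strongly convex quadratics in two variables, with positive definite models and exact steps.

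We also strengthen the conclusion. For analytic objectives, bounded iterates and a positive acceptance threshold, the whole gradient sequence tends to zero if $M_k=\calO(\sqrt k)$ and the radii or the expansion factors grow at most polynomially. The exponent $1/2$ is optimal, and for $C^\infty$ objectives no unbounded growth gives this guarantee.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is bounded below, has a Lipschitz continuous gradient and need not be convex. The aim is to drive the gradients $g_k=\nabla f(x_k)$ at the iterates to zero.

\head{Trust-region methods.}
A trust-region method \cite{CGT00,CGT22} takes its trial step from a quadratic model restricted to a ball of radius $\Delta_k$. The model Hessians $H_k$ often come from quasi-Newton formulas for which no uniform bound is known, so the theory allows $\norm{H_k}\le M_k$ with $M_k$ non-decreasing and possibly unbounded. Since Powell \cite{Powell84} and Toint \cite{Toint88}, the standard hypothesis has been
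\begin{equation}\label{eq:powell}
\sum_{k\ge0}\frac1{M_k}=\infty .
\end{equation}

\head{The expansion problem.}
Rieussec and Bastin \cite{RB1} call a radius rule \emph{weakly admissible} if it keeps $\Delta_k$ above a multiple of $\min_{i\le k}\norm{g_i}/M_k$ and contracts the radius by a fixed factor after a failure. They call it \emph{strongly admissible} if, in addition, $\Delta_{k+1}/\Delta_k$ is bounded. They obtain $\liminf_k\norm{g_k}=0$ in two cases: for weakly admissible rules when $M_k$ is bounded, and for strongly admissible rules under \eqref{eq:powell} \cite[Theorems 3.2 and 3.4]{RB1}. Their $\calO(\eps^{-2})$ complexity bound needs both bounded Hessians and bounded expansion, and their full limit $\norm{g_k}\to0$ needs bounded Hessians \cite[Theorems 4.1 and 2.4]{RB1}.

\head{Contributions.}
We treat four questions, of which the first two are posed in \cite[Section 3.3]{RB1}.
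\begin{enumerate}[(i)]
\item How fast may the expansion factor grow when the Hessians are unbounded?
\item Can a cap $\Delta_k\le\Delta_{\max}$ replace the bound on the expansion factor?
\item How many iterations does fast expansion cost in the worst case?
\item When can $\liminf$ be replaced by $\lim$ for unbounded Hessians?
\end{enumerate}
Suppose that a success at iteration $k$ may multiply the radius by at most $\Gamma_k$, up to a cap $D_k$. It then takes at most about $\ell_k\asymp\ln(2+\min\{\Gamma_k,D_kM_k\})$ iterations to undo this expansion. Put $t_0=0$ and $t_{n+1}=t_n+\ell_{t_n}$. Our main result, Theorem~\ref{thm:main}, states that $\liminf_k\norm{g_k}=0$ is guaranteed if and only if
\begin{equation}\label{eq:introcrit}
\sum_{n\ge0}\frac1{M_{t_n}}=\infty .
\end{equation}
The two convergence theorems of \cite{RB1} are the extreme cases in which $M_k$ or $\ell_k$ is bounded. For question (i) with linear Hessian growth, the criterion becomes $\sum_k1/(k\ln(1+\Gamma_k))=\infty$. For question (ii) it becomes $\sum_k1/(M_k\ln(1+M_k))=\infty$. Hence a cap is enough for linear growth, but not for all sequences satisfying \eqref{eq:powell}.

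For question (iii), Theorem~\ref{thm:complexity} shows that the worst-case number of iterations is the time that the partial sums of \eqref{eq:introcrit}, with $\ell_k$ adjusted to the tolerance $\eps$, take to reach $\Theta(\eps^{-2})$. For question (iv), Theorem~\ref{thm:lim} proves $\norm{g_k}\to0$ when $M_k^{2\theta}\ell_k=o(k)$, where $\theta$ is a \L{}ojasiewicz exponent. Theorem~\ref{thm:nolim} shows that $o(k)$ cannot be replaced by $\calO(k)$ and that the \L{}ojasiewicz assumption cannot be dropped.

\head{Relation to existing work.}
The closest work is \cite{RB1}, whose framework and terminology we adopt. Its sequel \cite{RB2} concerns second-order convergence and the asymptotic behaviour of the radius. For bounded expansion factors, the sufficiency of \eqref{eq:powell} goes back to \cite{Powell84,Toint88}, an example of failure without it is given in \cite{Toint88}, and Grapiglia, Yuan and Yuan \cite{GYY15} cover a parametric family of rules.

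Following remarks of Powell \cite{Powell10}, Leconte and Orban \cite{LO} and Diouane, Habiboullah and Orban \cite{DHO} established sharp complexity bounds for unbounded Hessians. For $M_k=\calO(k^p)$, the bounds of \cite{DHO} are $\calO(\eps^{-2/(1-p)})$ if $p<1$ and $\exp\calO(\eps^{-2})$ if $p=1$. These analyses, like the recent one under generalised smoothness \cite{DHKO}, let the radius parameter grow by at most a fixed factor per iteration.

A full limit with unbounded Hessians is known under the additional hypothesis $M_k(f(x_k)-f(x_{k+1}))\to0$; see \cite{Toint88} and \cite[Section 8.4]{CGT00}. We derive this property from assumptions on $f$ and $M_k$. The use of the \L{}ojasiewicz inequality for descent methods is well established \cite{AMA05,AB09}. Those works control the length of a step by the decrease it produces, which the Cauchy condition alone does not permit. Yuan \cite{Yuan98} showed that the full limit can fail when the acceptance threshold is zero. In our counterexamples to the full limit, every step achieves at least the predicted decrease.

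\head{What is new here.}
The new results are the criterion \eqref{eq:introcrit} and its necessity, the matching complexity bounds for unbounded expansion, and the thresholds for the full limit. The main tool, Lemma~\ref{lem:powell}, extends a summation lemma of Powell \cite{Powell84}, restated as \cite[Lemma 3.3]{RB1}. For bounded expansion, Theorems~\ref{thm:main} and~\ref{thm:complexity} give back the known thresholds and orders quoted above.

\head{Outline.}
Section~\ref{sec:alg} fixes the algorithm and the assumptions. Section~\ref{sec:conv} proves the criterion, and Section~\ref{sec:complexity} the complexity bounds. Section~\ref{sec:lim} deals with the full limit. Section~\ref{sec:mech} applies the results to rules from the literature.

\head{Notation.}
Norms are Euclidean or spectral, $\N=\{0,1,\dots\}$ and $f_k=f(x_k)$. We set $\underline g_k=\min_{i\le k}\norm{g_i}$ and $T_\eps=\inf\{k:\norm{g_k}\le\eps\}$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

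\section{The generic algorithm and its assumptions}\label{sec:alg}

\subsection{Basic trust-region algorithm}

\begin{named}{Algorithm 1}{BTR}
Choose $x_0\in\R^d$, $\Delta_0>0$ and $\eta\in[0,1)$. For $k=0,1,\dots$, do the following.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Choose a symmetric $H_k$ and set $m_k(s)=f_k+g_k^\top s+\frac12s^\top H_ks$.
\item Compute a step $s_k$ with $\norm{s_k}\le\Delta_k$.
\item Set $\rho_k=(f_k-f(x_k+s_k))/(m_k(0)-m_k(s_k))$. Take $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.
\item Choose $\Delta_{k+1}>0$ by a radius update rule.
\end{enumerate}
\end{named}
The method stops if $g_k=0$. Statements about limits refer to runs that do not stop.

\subsection{Assumptions on the function and the model}

The following assumptions are in force throughout.

\begin{named}{Assumption f.Bb}{lower bound}
$f(x)\ge\klbf$ for all $x$.
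\end{named}
\begin{named}{Assumption f.Lg}{Lipschitz gradient}
$\nabla f$ is Lipschitz continuous with constant $L$.
\end{named}
\begin{named}{Assumption m.Maj}{Hessian majorant}
$\norm{H_k}\le M_k$ for all $k$, where $1\le M_0\le M_1\le\cdots$.
\end{named}
\begin{named}{Assumption a.Cd}{Cauchy decrease}
For some $\kmdc\in(0,1)$ and all $k$,
\[
m_k(0)-m_k(s_k)\ge\frac{\kmdc}2\norm{g_k}\min\Bigl\{\frac{\norm{g_k}}{\norm{H_k}},\,\Delta_k\Bigr\}.
\]
\end{named}
In particular, $\{f_k\}$ is non-increasing. We call a run \emph{regular} if every $H_k$ is positive definite with $\norm{H_k}\le M_k$, and every $s_k$ minimises $m_k$ exactly over the ball. Regular runs satisfy a.Cd \cite[Theorem 6.3.1]{CGT00}. All our counterexamples are regular runs.

\section{Abstract conditions and convergence analysis}\label{sec:conv}

\subsection{The structural conditions}

Fix $\gamma\in(0,1)$ and $\tilde\eta\in(0,1)$ with $\tilde\eta\ge\eta$, and let $J=\{k:\rho_k\ge\tilde\eta\}$. The first condition is taken from \cite{RB1}.

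\begin{named}{Condition C.LbR}{lower bound on the radius}
For some $\klbd\in(0,1]$ and all $k$, $\Delta_k\ge\klbd\,\underline g_k/M_k$.
\end{named}
Together with a.Cd and m.Maj, it gives
\begin{equation}\label{eq:decrease}
f_k-f_{k+1}\ge\kdec\,\frac{\underline g_k^2}{M_k}\quad(k\in J),
\qquad\text{where }\kdec=\tfrac12\tilde\eta\,\kmdc\,\klbd .
\end{equation}

An \emph{expansion profile} is a pair of non-decreasing sequences $\Gamma_k\in[1,\infty]$ and $D_k\in(0,\infty]$ such that $\min\{\Gamma_k,D_k\}<\infty$ for each $k$.

\begin{named}{Condition C.Env}{envelope of the radius}
There are real numbers $R_k\ge\Delta_k$ such that
\[
R_{k+1}\le\gamma R_k\quad(k\notin J),\qquad
R_{k+1}\le\min\{\Gamma_kR_k,\,D_k\}\quad(k\in J).
\]
\end{named}
Strong admissibility is C.LbR together with the case $R_k=\Delta_k$, $\Gamma_k$ constant, $D_k=\infty$. Weak admissibility is C.LbR together with $\Delta_{k+1}\le\gamma\Delta_k$ for $k\notin J$. Every run of a weakly admissible rule satisfies C.Env for some profile: take $R_k=\Delta_k$, $\Gamma_k=\infty$ and $D_k=\max_{j\le k+1}\Delta_j$. The freedom to take $R_k>\Delta_k$ is used in Section~\ref{sec:mech}.

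For a given profile, the following rule expands as much as it is allowed to.

\begin{named}{Update \Rmax}{maximal expansion}
Start from $\Delta_0\le D_0$ and set
\[
\Delta_{k+1}=\begin{cases}\gamma\Delta_k,&\rho_k<\tilde\eta,\\
\min\{\Gamma_k\Delta_k,\,D_k\},&\rho_k\ge\tilde\eta.\end{cases}
\]
\end{named}
This rule satisfies C.Env, and it is weakly admissible by the usual argument. Indeed, $|f(x_k+s_k)-m_k(s_k)|\le\frac12(L+1)M_k\Delta_k^2$, so by a.Cd the inequality $\rho_k<\tilde\eta$ forces $\Delta_k>\kmdc(1-\tilde\eta)\norm{g_k}/((L+1)M_k)$. On the other iterations the radius does not decrease. Induction gives C.LbR with
\[
\klbd=\min\Bigl\{\frac{\Delta_0M_0}{\norm{g_0}},\ \frac{\gamma\kmdc(1-\tilde\eta)}{L+1}\Bigr\}.
\]

\subsection{A sampled series}

\begin{definition}
Let $\ell=\{\ell_k\}$ be a non-decreasing sequence of positive integers. Its \emph{sampling times} are $t_0=0$ and $t_{n+1}=t_n+\ell_{t_n}$. For $K\in\N\cup\{\infty\}$, put
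\[
W_\ell(K)=\sum_{n:\,t_n<K}\frac1{M_{t_n}},\qquad
V_\ell(K)=\sum_{k<K}\frac1{M_k\ell_k}.
\]
Given a profile and $\tau>0$, define
\[
\ell_k(\tau)=1+\Bigl\lceil\log_{1/\gamma}\max\bigl\{1,\ \min\{\Gamma_k,\,D_kM_k/\tau\}\bigr\}\Bigr\rceil,
\qquad W_\tau=W_{\ell(\tau)} .
\]
\end{definition}

The precise form of \eqref{eq:introcrit} is
\begin{equation}\label{eq:crit}
W_1(\infty)=\infty .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\ell,\ell'$ be non-decreasing sequences of positive integers, let $q\ge1$ be an integer, and let $K\le\infty$.
\begin{enumerate}[(a)]
\item If any two consecutive elements $\sigma<\sigma'$ of a set $A\subseteq\N\cap[0,K)$ satisfy $\sigma'-\sigma\ge\ell_\sigma/q$, then $\sum_{\sigma\in A}1/M_\sigma\le qW_\ell(K)$.
\item If $\ell_k\le q\ell'_k$ for all $k$, then $W_{\ell'}(K)\le qW_\ell(K)$.
\item $V_\ell(K)\le W_\ell(K)$. If $\ell_k\le q\ell_0M_k$ for all $k$, then also $W_\ell(K)\le1+q+2V_\ell(K)$.
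\end{enumerate}
\end{lemma}

\begin{proof}
The block $B_n=\{t_n,\dots,t_{n+1}-1\}$ has $\ell_{t_n}$ elements, and the blocks with $t_n<K$ cover $\N\cap[0,K)$.

(a) Elements of $A\cap B_n$ are at least $\ell_{t_n}/q$ apart, so there are at most $q$ of them. Each contributes at most $1/M_{t_n}$.

(b) Apply (a) to the sampling times of $\ell'$ below $K$.

(c) By monotonicity,
\[
\frac{\ell_{t_n}}{\ell_{t_{n+1}}}\,\frac1{M_{t_{n+1}}}\le\sum_{k\in B_n}\frac1{M_k\ell_k}\le\frac1{M_{t_n}} .
\]
The right inequality gives $V_\ell\le W_\ell$. By the left one, the terms $1/M_{t_{n+1}}$ with $t_{n+1}<K$ and $\ell_{t_{n+1}}\le2\ell_{t_n}$ add up to at most $2V_\ell(K)$. At the $i$th index $n$ with $\ell_{t_{n+1}}>2\ell_{t_n}$, we have $2^i\ell_0\le\ell_{t_{n+1}}\le q\ell_0M_{t_{n+1}}$. These terms therefore add up to at most $q\sum_{i\ge1}2^{-i}=q$. The remaining term is $1/M_0\le1$.
\end{proof}

For fixed $\tau$, the difference $\ell_k(\tau)-\ell_k(1)$ is bounded. By part (b), \eqref{eq:crit} is thus equivalent to $W_\tau(\infty)=\infty$, whatever the value of $\tau>0$.

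\subsection{Liminf behaviour of the gradient norm}

The next lemma says that $J$ carries at least as much weight as the sampling times, up to an additive constant. The idea is to compare the two sets by counting. The counts can differ by a term of order $\ln M_k$, but this discrepancy has finite total weight.

\begin{lemma}\label{lem:powell}
Suppose that C.Env holds, that $1\le K<\infty$, and that $R_k\ge\tau/M_k$ for all $k<K$, where $\tau>0$. Put $b_k=\log_{1/\gamma}(R_0M_k/\tau)$. Then
\begin{equation}\label{eq:count}
k\le b_k+\sum_{j\in J,\ j<k}\ell_j(\tau)\qquad(k<K),
\end{equation}
and
\begin{equation}\label{eq:weighted}
W_\tau(K)\le\sum_{j\in J,\ j<K}\frac1{M_j}+E(\tau),\qquad\text{where }
E(\tau)=\frac1{M_0}\Bigl(1+\frac{1+\ln(R_0M_0/\tau)}{|\ln\gamma|}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell_j=\ell_j(\tau)$, and note that $0\le b_0\le b_1\le\cdots$. For $j\in J$ with $j<K$,
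\[
R_{j+1}/R_j\le\min\{\Gamma_j,\,D_jM_j/\tau\}\le\gamma^{1-\ell_j},
\]
while $R_{j+1}/R_j\le\gamma$ for $j\notin J$. Multiplying over $j<k$ and using $R_k\ge\tau/M_k$ gives \eqref{eq:count}.

Fix $k<K$. Let $\sigma_0<\dots<\sigma_{N-1}$ be the elements of $J$ below $k$, and set $\sigma_N=k$ and $b=\lfloor b_k\rfloor$. We claim that $\sigma_i\le t_{b+i}$ for $0\le i\le N$. Assume this for all indices smaller than $i$. Apply \eqref{eq:count} at $\sigma_i$, where all terms other than $b_{\sigma_i}\le b_k$ are integers. Since $b\le t_b$ and $\ell$ is non-decreasing,
\[
\sigma_i\le b+\sum_{h<i}\ell_{\sigma_h}\le t_b+\sum_{h<i}\ell_{t_{b+h}}=t_{b+i}.
\]
This proves the claim. The case $i=N$ reads $k\le t_{b+N}$, so
\begin{equation}\label{eq:ticks}
|\{n:t_n\le k\}|\le|\{j\in J:j<k\}|+1+b_k .
\end{equation}

For $0<y<1/M_0$, use \eqref{eq:ticks} with the largest $k<K$ such that $1/M_k>y$. This gives
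\[
\bigl|\{n:t_n<K,\ 1/M_{t_n}>y\}\bigr|\le
\bigl|\{j\in J:j<K,\ 1/M_j>y\}\bigr|+1+\log_{1/\gamma}\frac{R_0}{\tau y}.
\]
Integrating over $y\in(0,1/M_0)$ yields \eqref{eq:weighted}.
\end{proof}

For the converse we construct a run in which each expansion is followed by about as many rejections as are needed to undo it. For $0<\eps\le1/2$, let
\begin{equation}\label{eq:quad}
f(u,v)=\eps^2u^2+\tfrac12v^2,\qquad x_0=(1/\eps,\,0).
\end{equation}
Here $L=1$, $f(x_0)-\min f=1$ and $\norm{g_0}=2\eps$.

\begin{lemma}\label{lem:slow}
Put $\beta_k=6\eps/\sqrt{M_k}$ and assume $\min\{\Delta_0,D_0\}\ge\beta_0$. Consider a rule which, on problem \eqref{eq:quad} and for $k+1<T_\eps$, satisfies
\[
\Delta_{k+1}\ge\gamma\Delta_k\ \text{ if }\rho_k<0,\qquad
\Delta_{k+1}\ge\min\{\Gamma_k\Delta_k,D_k\}\ \text{ if }\rho_k\ge1 .
\]
There is a regular run whose set $A$ of accepted iterations $k<T_\eps$ has the following properties.
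\begin{enumerate}[(a)]
\item If $T_\eps<\infty$, then $\sum_{\sigma\in A}1/M_\sigma\ge\eps^{-2}/4$.
\item Consecutive elements $\sigma<\sigma'$ of $A$ satisfy $\gamma^{-(\sigma'-\sigma)}>\min\{\Gamma_\sigma,\,D_\sigma/\beta_\sigma\}$.
\item If $\kappa\in(0,1]$ and $\eps\le\kappa D_0/36$, they also satisfy $\sigma'-\sigma\ge\ell_\sigma(\kappa\eps)/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The iterates will stay on the $u$-axis, with $g_k=(a_k,0)$ and $0<a_k\le2\eps$. We choose $H_k$ according to the size of the radius.

\emph{Case 1: $\gamma\Delta_k\ge\beta_k$.} Then $M_k^2\Delta_k^2/a_k^2\ge9M_k$, so there is $z$ with $4+z^2=M_k^2\Delta_k^2/a_k^2$, and $z^2\ge5M_k$. Let $w=(1,z)^\top$ and $H_k=M_k(I+ww^\top)^{-1}$. This matrix is positive definite and has norm $M_k$. Its Newton step $s_k=-(a_k/M_k)(2,z)$ has length $\Delta_k$, and so solves the subproblem. Moreover,
\[
f(x_k+s_k)-f_k\ge-\frac{2a_k^2}{M_k}+\frac{a_k^2z^2}{2M_k^2}>0 .
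\]
Hence $\rho_k<0$ and the step is rejected.

\emph{Case 2: $\gamma\Delta_k<\beta_k$.} Let $H_k=M_kI$, so that $s_k=(-\min\{\Delta_k,a_k/M_k\},0)$. Since $\nabla^2f\preceq H_k$, we have $\rho_k\ge1$ and the step is accepted. Also
\[
0<a_k-a_{k+1}\le2\eps^2a_k/M_k\le\min\{a_k/2,\ 4\eps^3/M_k\}.
\]

If $T_\eps<\infty$, then $\eps\le a_0-a_{T_\eps}\le4\eps^3\sum_{\sigma\in A}1/M_\sigma$, which is (a).

The sequence $\beta_k$ is non-increasing, so the two cases give $\Delta_k\ge\beta_k$ for all $k<T_\eps$ by induction. Between consecutive elements $\sigma<\sigma'$ of $A$ there are $\sigma'-\sigma-1$ rejections. Therefore
\[
\beta_\sigma\ge\beta_{\sigma'}>\gamma\Delta_{\sigma'}\ge\gamma^{\sigma'-\sigma}\Delta_{\sigma+1}
\ge\gamma^{\sigma'-\sigma}\min\{\Gamma_\sigma\beta_\sigma,\,D_\sigma\},
\]
which is (b).

Under the hypothesis of (c), $(D_\sigma/\beta_\sigma)^2=D_\sigma^2M_\sigma/(36\eps^2)\ge D_\sigma M_\sigma/(\kappa\eps)$. Since $\Gamma_\sigma^2\ge\Gamma_\sigma$, squaring (b) gives $2(\sigma'-\sigma)\ge\ell_\sigma(\kappa\eps)-1$. Adding $\sigma'-\sigma\ge1$ proves (c).
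\end{proof}

\begin{theorem}[Exact criterion for convergence]\label{thm:main}
Fix $\{M_k\}$ and an expansion profile.
\begin{enumerate}[(i)]
\item If \eqref{eq:crit} holds, then every run of Algorithm 1 that satisfies C.LbR and C.Env has $\liminf_{k\to\infty}\norm{g_k}=0$.
\item If \eqref{eq:crit} fails, then \Rmax{}, with any $\Delta_0\le D_0$, has a regular run on a strongly convex quadratic in two variables that converges to a non-critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<\eps<\norm{g_0}$ and $\tau=\klbd\eps$. For $k<T_\eps$, C.LbR gives $R_k\ge\Delta_k\ge\tau/M_k$. Summing \eqref{eq:decrease} gives $\sum_{j\in J,\,j<T_\eps}1/M_j\le(f_0-\klbf)/(\kdec\eps^2)$. Lemma~\ref{lem:powell}, applied with every finite $K\le T_\eps$, then yields
\begin{equation}\label{eq:upper}
W_{\klbd\eps}(T_\eps)\le\frac{f_0-\klbf}{\kdec}\,\eps^{-2}+E(\klbd\eps).
\end{equation}
Under \eqref{eq:crit} we have $W_\tau(\infty)=\infty$, so $T_\eps$ is finite. Since $\eps$ is arbitrary and no $g_k$ vanishes, $\liminf_k\norm{g_k}=0$.

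(ii) Choose $\eps\le\min\{1/2,\Delta_0/36\}$ such that $\eps^{-2}>12\,W_1(\infty)$, and take the run of Lemma~\ref{lem:slow}. By its part (c) with $\kappa=1$, the gaps of $A$ are at least $\ell_\sigma(\eps)/3\ge\ell_\sigma(1)/3$. Lemma~\ref{lem:compare}(a) gives $\sum_{\sigma\in A}1/M_\sigma\le3W_1(\infty)<\eps^{-2}/4$. By Lemma~\ref{lem:slow}(a), $T_\eps=\infty$. The iterates move monotonically along the $u$-axis, so they converge to a point where $\norm{\nabla f}\ge\eps$.
\end{proof}

The first two parts of the next corollary answer the questions of \cite{RB1}. The last two show that neither boundedness hypothesis in the convergence theorems of \cite{RB1} can be relaxed without strengthening another assumption.

\begin{corollary}\label{cor:answers}
\leavevmode
\begin{enumerate}[(i)]
\item If $M_k\asymp k+1$ and $D_k=\infty$, then \eqref{eq:crit} is equivalent to
$\sum_k1/\bigl((k+1)\ln(1+\Gamma_k)\bigr)=\infty$.
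\item If $D_k=\Delta_{\max}<\infty$, then \eqref{eq:crit} is equivalent to
$\sum_k1/\bigl(M_k\ln(1+\min\{\Gamma_k,M_k\})\bigr)=\infty$. For $\Gamma_k=\infty$ this reads
\begin{equation}\label{eq:cap}
\sum_{k\ge0}\frac1{M_k\ln(1+M_k)}=\infty .
\end{equation}
\item A profile satisfies \eqref{eq:crit} for all $\{M_k\}$ obeying \eqref{eq:powell} if and only if $\{\Gamma_k\}$ is bounded.
\item A sequence $\{M_k\}$ satisfies \eqref{eq:crit} for all profiles if and only if it is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\ell=\ell(1)$. The letters (b) and (c) refer to Lemma~\ref{lem:compare}.

(i) Here $\ell_k\asymp\ln(1+\Gamma_k)$, so the stated series is comparable to $V_\ell(\infty)$. If it diverges, (c) gives \eqref{eq:crit}. If it converges, let $\ell'_k=\min\{\ell_k,k+1\}=\calO(M_k)$. Then $V_{\ell'}(\infty)\le V_\ell(\infty)+\sum_k1/((k+1)M_k)<\infty$. By (b) and (c), $W_\ell(\infty)\le W_{\ell'}(\infty)<\infty$.

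(ii) Here $\ell_k\asymp\ln(1+\min\{\Gamma_k,M_k\})=\calO(M_k)$, so both inequalities of (c) apply.

(iii) If $\{\Gamma_k\}$ is bounded, so is $\ell$, and (c) applies. Otherwise choose $0=K_0<K_1<\cdots$ with non-decreasing gaps $h_i=K_{i+1}-K_i$ such that $\min\{h_i,\Gamma_{K_i}\}\ge\exp(2^i)$ for $i\ge1$. Set $M_k=h_i$ for $K_i\le k<K_{i+1}$. Each block contributes $1$ to the series \eqref{eq:powell}, while block $i\ge1$ contributes at most $2^{-i}$ to the series in (ii). Thus \eqref{eq:crit} fails for the constant cap $\min\{1,D_0\}$. By (b), it also fails for the larger caps $D_k$.

(iv) There are infinitely many sampling times, so boundedness suffices. If $M_k\to\infty$, take $D_k=\infty$ and let $\Gamma_k$ grow so fast that $M_{k+\ell_k}\ge2M_k$ for all $k$. Then $M_{t_n}\ge2^n$.
\end{proof}

For example, linear Hessian growth tolerates every polynomial $\Gamma_k$, but not $\Gamma_k\asymp k^{\ln k}$. A cap alone tolerates $M_k\asymp k\ln\ln k$. It does not tolerate $M_k\asymp k\ln k$, although that sequence satisfies \eqref{eq:powell}.

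\section{First-order worst-case complexity}\label{sec:complexity}

The same series bounds $T_\eps$ from both sides.

\begin{theorem}[Matching complexity bounds]\label{thm:complexity}
Fix $\{M_k\}$ and a profile satisfying \eqref{eq:crit}.
\begin{enumerate}[(i)]
\item For every run satisfying C.LbR and C.Env, and every $0<\eps<\norm{g_0}$, the index $T_\eps$ is finite and
\[
W_{\klbd\eps}(T_\eps)\le\frac{2(f_0-\klbf)}{\tilde\eta\,\kmdc\,\klbd}\,\eps^{-2}
+\frac1{M_0}\Bigl(1+\frac{1+\ln\bigl(R_0M_0/(\klbd\eps)\bigr)}{|\ln\gamma|}\Bigr).
\]
\item For every $\kappa\in(0,1]$ and $0<\eps\le\min\{1/2,\kappa\Delta_0/36\}$, the rule \Rmax{} has a regular run on problem \eqref{eq:quad} with
\[
W_{\kappa\eps}(T_\eps)\ge\tfrac1{12}\,\eps^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is \eqref{eq:upper}. For (ii), take the run of Lemma~\ref{lem:slow}, for which $T_\eps<\infty$ by (i). Parts (a) and (c) of that lemma, together with Lemma~\ref{lem:compare}(a), give $\eps^{-2}/4\le\sum_{\sigma\in A}1/M_\sigma\le3W_{\kappa\eps}(T_\eps)$.
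\end{proof}

On the problems \eqref{eq:quad}, \Rmax{} satisfies C.LbR with a constant independent of $\eps$. Taking $\kappa$ equal to that constant, the two bounds concern the same quantity and differ by a constant factor. We now evaluate them when the only restriction on expansion is a cap.

\begin{corollary}\label{cor:rates}
Let $\Gamma_k=\infty$, $D_k=\Delta_{\max}$ and $M_k=M_0(k+1)^p$ with $0\le p\le1$. Under C.LbR and C.Env, as $\eps\to0$,
\[
T_\eps=\calO\Bigl(\bigl(\eps^{-2}\ln\eps^{-1}\bigr)^{1/(1-p)}\Bigr)\quad\text{if }p<1,
\qquad T_\eps\le\exp\exp\calO(\eps^{-2})\quad\text{if }p=1 .
\]
Both estimates are sharp: with $\Omega$ in place of $\calO$, they are lower bounds for suitable regular runs of \Rmax{} on the problems \eqref{eq:quad}.
\end{corollary}

\begin{proof}
The criterion holds by \eqref{eq:cap}. Let $\lambda=\ln\eps^{-1}$. For small $\eps$ we have $\ell_k(\klbd\eps)\asymp\lambda+p\ln(k+1)$, uniformly in $k$ and $\eps$. Lemma~\ref{lem:compare}(c) therefore applies with $q$ independent of $\eps$, and for $K\ge1$,
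\[
W_{\klbd\eps}(K)\asymp1+U(K),\qquad U(K)=\sum_{j=1}^K\frac1{j^p(\lambda+p\ln j)} .
\]
By Theorem~\ref{thm:complexity}, $U(T_\eps)=\calO(\eps^{-2})$ on every run, and $U(T_\eps)=\Omega(\eps^{-2})$ on the runs of its part (ii).

If $p<1$, then
\[
\frac{K^{1-p}}{\lambda+\ln K}\le U(K)\le\frac{K^{1-p}}{(1-p)\lambda}.
\]
The left inequality gives first $\ln T_\eps=\calO(\lambda)$, and then $T_\eps^{1-p}=\calO(\lambda\eps^{-2})$. The right one gives the matching lower bound.

If $p=1$, comparison with an integral gives $0\le U(K)-\ln(1+\lambda^{-1}\ln K)\le1/\lambda$. Both bounds follow, since $\ln\lambda=o(\eps^{-2})$.
\end{proof}

\section{The full limit under unbounded Hessians}\label{sec:lim}

\subsection{Convergence under a \L{}ojasiewicz inequality}

Let $f_\infty=\lim_kf_k$ and $e_k=f_k-f_\infty$.

\begin{named}{Assumption f.Loj}{\L{}ojasiewicz inequality along the run}
For some $\theta\in(1/2,1)$ and $\kloj>0$, $\norm{g_k}\ge\kloj\,e_k^\theta$ for all $k$.
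\end{named}

This holds for some $\theta$ whenever the iterates are bounded and $f$ is real analytic near each of their accumulation points. Indeed, by \L{}ojasiewicz's theorem \cite{Loj63}, each such point $\bar x$ has a neighbourhood on which $\norm{\nabla f(x)}\ge c|f(x)-f(\bar x)|^{\theta'}$ for some $c>0$ and $\theta'\in(0,1)$. We have $f(\bar x)=f_\infty$, and finitely many of these neighbourhoods contain all but finitely many iterates. Take $\theta\in(1/2,1)$ above their exponents. As $e_k\to0$ and no $g_k$ vanishes, a small enough $\kloj$ works for all $k$.

\begin{theorem}[Limit of the gradient norm]\label{thm:lim}
Suppose that $\eta>0$, that C.LbR, C.Env and f.Loj hold, and that
\begin{equation}\label{eq:limcond}
M_k^{2\theta}\,\ell_k(1)=o(k).
\end{equation}
Then $\lim_{k\to\infty}\norm{g_k}=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:limcond}, $V_{\ell(1)}(\infty)=\infty$. Lemma~\ref{lem:compare}(c) and Theorem~\ref{thm:main} give $\liminf_k\norm{g_k}=0$. In particular, infinitely many steps are accepted, so $e_k>0$ for all $k$.

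\emph{Step 1: $M_ke_k\to0$.} Since $\{e_k\}$ is non-increasing, f.Loj gives $\underline g_k\ge\kloj e_k^\theta$. For $j\in J$, the convexity of $t\mapsto t^{1-2\theta}$ and \eqref{eq:decrease} give
\[
e_{j+1}^{1-2\theta}-e_j^{1-2\theta}\ge(2\theta-1)e_j^{-2\theta}(e_j-e_{j+1})\ge\frac{c_1}{M_j},
\qquad c_1=(2\theta-1)\kdec\kloj^2 .
\]
The left side is non-negative for the other indices. Summing over $j<k$, we get
\begin{equation}\label{eq:fewsucc}
|\{j\in J:j<k\}|\le M_ke_k^{1-2\theta}/c_1 .
\end{equation}

Suppose that $M_ke_k\ge\delta>0$ for infinitely many $k$, and consider these $k$ only. The right side of \eqref{eq:fewsucc} is then $\calO(M_k^{2\theta})$. For $j\le k$ we have $\underline g_j\ge\kloj(\delta/M_k)^\theta\ge\kloj\delta^\theta/M_k$. So Lemma~\ref{lem:powell} applies with $K=k+1$ and $\tau=\tau_k=\klbd\kloj\delta^\theta/M_k$. For this choice $b_k=\calO(1+\ln M_k)$. Also $\ell_k(\tau_k)=\calO(\ell_k(1))$, because $D_kM_k/\tau_k$ is a constant multiple of $D_kM_k^2\le(D_kM_k)^2/\min\{1,D_0\}$. Now \eqref{eq:count} gives
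\[
k\le b_k+|\{j\in J:j<k\}|\,\ell_k(\tau_k)=\calO\bigl(M_k^{2\theta}\ell_k(1)\bigr),
\]
which contradicts \eqref{eq:limcond}.

\emph{Step 2: from $\liminf$ to $\lim$.} This step is the classical argument \cite{Toint88,CGT00}. Fix $\eps>0$ and put $c_2=\eta\kmdc\eps/2$. An accepted iteration with $\norm{g_k}>\eps$ satisfies
\[
e_k\ge e_k-e_{k+1}\ge c_2\min\{\eps/M_k,\,\Delta_k\}.
\]
By Step 1, $e_k<c_2\eps/M_k$ for large $k$, so the minimum equals $\Delta_k$. Thus $\norm{x_{k+1}-x_k}\le(e_k-e_{k+1})/c_2$ for all large $k$ with $\norm{g_k}>\eps$, whether or not the step is accepted. For large $k$, let $k'\ge k$ be the first index with $\norm{g_{k'}}\le\eps$. Then
\[
\norm{g_k}\le\eps+L\norm{x_{k'}-x_k}\le\eps+Le_k/c_2 .
\]
Hence $\limsup_k\norm{g_k}\le\eps$, and $\eps$ was arbitrary.
\end{proof}

\begin{corollary}\label{cor:analytic}
Suppose that $\eta>0$, that C.LbR and C.Env hold, and that $\min\{\Gamma_k,D_k\}$ grows at most polynomially. If $M_k=\calO(\sqrt k)$, the iterates are bounded, and $f$ is real analytic near each accumulation point, then $\norm{g_k}\to0$.
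\end{corollary}

\begin{proof}
Assumption f.Loj holds for some $\theta<1$, and $M_k^{2\theta}\ell_k(1)=\calO(k^\theta\ln k)=o(k)$.
\end{proof}

\subsection{Sharpness}

For a strongly admissible rule, \eqref{eq:limcond} reads $M_k=o(k^{1/(2\theta)})$. The next theorem shows that this cannot be weakened to $\calO(k^{1/(2\theta)})$. It applies to the classical fixed-factor rule, that is, to \Rmax{} with constant $\Gamma_k$.

\begin{theorem}[Failure of the full limit]\label{thm:nolim}
Let $\eta\in[0,1)$ and $\Delta_0\ge2$, and consider any rule that does not reduce the radius when $\rho_k\ge1$. In each case below there is a regular run with iterates in $[0,1]^2$, with $\rho_k\ge1$ for all $k$, and with $\norm{g_k}\ge1$ infinitely often.
\begin{enumerate}[(i)]
\item The exponent $\theta\in(1/2,1)$ is arbitrary, $M_k=C(k+1)^{1/(2\theta)}$ with $C$ large enough, and $f$ is a suitable compactly supported $C^2$ function. The run satisfies f.Loj with exponent $\theta$. If $1/(1-\theta)$ is an even integer, $f$ is a polynomial near $[0,1]^2$.
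\item The sequence $\{M_k\}$ is unbounded and otherwise arbitrary, and $f$ is a suitable compactly supported $C^\infty$ function that does not depend on $\{M_k\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we take
\[
f(u,v)=u^2v+\psi(v)
\]
near $[0,1]^2$, and multiply by a smooth cut-off function further away. The function $\psi$ will be $C^2$ and increasing on $[0,1]$, with $\psi(0)=\psi'(0)=0$. Assumptions f.Bb and f.Lg then hold. As long as all ratios are at least $1$, we have $\Delta_k\ge2$, so every step within the square lies inside the trust region.

\emph{Prescribing a step.} Let $g=g_k$ and let $s$ satisfy $\omega:=-g^\top s>0$. The matrix
\[
H=\frac1\omega\Bigl(gg^\top+\norm g^2\Bigl(I-\frac{ss^\top}{\norm s^2}\Bigr)\Bigr)
\]
is positive definite, satisfies $Hs=-g$, and has norm at most $2\norm g^2/\omega$. The associated model is minimised at $s$ and predicts the decrease $\omega/2$. So a regular run can take the step $s$ within the square at iteration $k$, with $\rho_k\ge1$, provided that
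\begin{equation}\label{eq:move}
\omega>0,\qquad 2\norm g^2/\omega\le M_k,\qquad f(x_k)-f(x_k+s)\ge\omega/2 .
\end{equation}

\emph{The return step.} For small $w>0$, the gradient at $(1,w)$ is $g=(2w,1+\psi'(w))$, and $1\le\norm g^2\le2$. The step from $(1,w)$ to $(0,w)$ has $\omega=2w$ and decreases $f$ by $w$. It satisfies \eqref{eq:move} as soon as $M_kw\ge2$. It therefore suffices to lead the run from a point $(0,v)$, with $v>0$ small and $\psi'(v)>0$, to a point $(1,w)$ with $0<w<v$ and $\psi'(w)>0$, arriving at an iteration $k$ where $M_kw\ge2$. The cycle can then be repeated indefinitely.

(i) Let $r=1/(1-\theta)>2$, $\psi(v)=|v|^r$ and $p=1/(2\theta)=r/(2r-2)$. In what follows, how small $v$ must be depends only on $r$.

We first wait on the $v$-axis, using $H_k=M_kI$. This gives $v_{k+1}=v_k(1-rv_k^{r-2}/M_k)$. For small $v_k$ we have $v_{k+1}\ge v_k/2$, and $\rho_k\ge1$ because $\psi''\le1$ on $[0,v_k]$. The mean value theorem gives
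\[
v_{k+1}^{2-r}\le v_k^{2-r}+c_r/M_k,\qquad c_r=r(r-2)2^{r-1}.
\]
If we waited forever, we would have $v_k^{2-r}\le\calO(1)+c_rk^{1-p}/(C(1-p))$. Since $(1-p)r/(r-2)=p$, this would give
\[
\liminf_kM_kv_k^r\ge C\bigl(C(1-p)/c_r\bigr)^{r/(r-2)} .
\]
Fix $C\ge1$ so that the right side exceeds $32$. Wherever and whenever the waiting begins, it then reaches a point $(0,v)$ with $M_kv^r\ge32$ after finitely many steps.

From there we take the two steps
\[
(0,v)\to(z,y)\to(1,w),\qquad y=(1-1/r)v,\quad z=\tfrac12(r-1)y^{r-1},\quad w=\tfrac14y^r .
\]
Note that $v^r/4\le y^r\le v^r/\mathrm e$. We check \eqref{eq:move} as $v\to0$. In the first step, $g=(0,rv^{r-1})$ and $\omega=v^r$, and the decrease is $v^r-y^r-z^2y\ge(1-1/\mathrm e-o(1))v^r$. In the second step, $g=((r-1)y^r,\ z^2+ry^{r-1})$, so
\[
\omega=(z^2+ry^{r-1})(y-w)-(r-1)y^r(1-z)=(1+o(1))\,y^r,
\]
and the decrease is $z^2y+y^r-w-w^r=(3/4+o(1))y^r$. In both steps $\norm g^2/\omega=\calO(v^{r-2})\to0$. Hence both satisfy \eqref{eq:move} for small $v$. Finally, $M_kw\ge M_kv^r/16\ge2$, and this persists at later iterations.

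Each cycle divides $v$ by at least $4$, so $f_\infty=0$. On $[0,1]^2$ we have $f\le v\,\partial_vf\le f^{1/r}\norm{\nabla f}$. This is f.Loj with exponent $1-1/r=\theta$.

(ii) Let $\psi(v)=\int_0^v\mathrm e^{-1/t}\sin^2(1/t)\,dt$ for $v>0$, and $\psi(v)=0$ for $v\le0$. This function is $C^\infty$, and the positive zeros of $\psi'$ accumulate only at $0$. Let $v$ be so small that $|\psi''|\le1/2$ on $[0,v]$, with $\psi'(v)>0$. Let $v_*>0$ be the largest zero of $\psi'$ below $v$.

We wait with $H_k=I$, so that $v_{k+1}=v_k-\psi'(v_k)$ and $\rho_k\ge1$. Since $0<\psi'(v_k)\le(v_k-v_*)/2$, the $v_k$ stay above $v_*$, and they decrease to $v_*$ if the waiting continues. Fix $w\in(0,\psi(v_*)/4]$ with $\psi'(w)>0$. As $\psi(t)\le t$, we have $w<v_*$ and $f(1,w)\le2w\le\psi(v_*)/2$. The step from $(0,v_k)$ to $(1,w)$ thus decreases $f$ by at least $\psi(v_*)/2$, whereas
\[
0<\omega=\psi'(v_k)(v_k-w)\to0,\qquad \frac{\norm g^2}\omega=\frac{\psi'(v_k)}{v_k-w}\to0 .
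\]
For large $k$ this step satisfies \eqref{eq:move}, and $M_kw\ge2$ because $M_k\to\infty$.
\end{proof}

As $r$ runs through the even integers, $p=r/(2r-2)$ decreases to $1/2$. Corollary~\ref{cor:analytic} therefore becomes false if $\calO(\sqrt k)$ is replaced by $\calO(k^p)$ for any $p>1/2$.

\section{Verification of the conditions for individual mechanisms}\label{sec:mech}

Rieussec and Bastin verify C.LbR for the fixed-factor, step-driven, criticality-anchored and gradient-scaled rules, and for the resetting rule described below \cite[Propositions 6.2 and 6.4--6.7]{RB1}. The step-driven case assumes that interior steps satisfy $\norm{H_ks_k+g_k}\le\xi\norm{g_k}$ for a fixed $\xi<1$. Their denominator $L+\max_{i\le k}\norm{H_i}$ is at most $(L+1)M_k$, so passing to our $M_k$ changes only the constant. It remains to check C.Env.

\subsection{Fixed-factor, step-driven and criticality-anchored updates}

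In the form given in \cite[Section 6]{RB1}, these rules contract the radius by a fixed factor when $\rho_k$ is below a threshold, which we assume positive and take as $\tilde\eta$. On their expansion branch they require only $\Delta_{k+1}\ge\Delta_k$ or $\Delta_{k+1}\ge\norm{s_k}$. Any such choice below a cap $\Delta_{\max}\ge\Delta_0$ satisfies C.Env with $R_k=\Delta_k$, $\Gamma_k=\infty$ and $D_k=\Delta_{\max}$. Thus \eqref{eq:cap} guarantees $\liminf_k\norm{g_k}=0$, and Corollaries~\ref{cor:rates} and~\ref{cor:analytic} apply, even if the radius is reset to $\Delta_{\max}$ at every expansion.

\subsection{Gradient-scaled updates}

Let $\Delta_k=\mu_k\norm{g_k}$, where $\mu_{k+1}\le\gamma\mu_k$ for $k\notin J$ and $\mu_{k+1}\le\min\{\Gamma_k\mu_k,\bar\mu\}$ for $k\in J$, with $\bar\mu\in(0,\infty]$. The descent lemma gives $\norm{g_k}^2\le2L(f_k-\klbf)\le G^2$, where $G=\sqrt{2L(f_0-\klbf)}$. Hence C.Env holds with $R_k=G\mu_k$ and $D_k=G\bar\mu$. This includes $\eta=0$, and it does not need the restriction $\gamma(L\bar\mu+1)<1$ of \cite[Proposition 6.9]{RB1}.

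The rule of Curtis, Lubberts and Robinson \cite{CLR18} resets the multiplier. It takes $\mu_{k+1}=\gamma\mu_k$ for $k\notin J$, and any $\mu_{k+1}\in[\underline\mu,\bar\mu]\subset(0,\infty)$ for $k\in J$. Its convergence is treated in \cite{CLR18,RB1} only for bounded Hessians.

\begin{proposition}\label{prop:clr}
Under \eqref{eq:cap}, every run of the resetting rule has $\liminf_k\norm{g_k}=0$. If \eqref{eq:cap} fails and $M_0\ge(6/\min\{\mu_0,\underline\mu\})^4$, the rule has a regular run on a strongly convex quadratic with $\inf_k\norm{g_k}>0$.
\end{proposition}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:answers}(ii), with $\Gamma_k=\infty$ and $D_k=G\bar\mu$.

For the second, the rule meets the hypotheses of Lemma~\ref{lem:slow} with $\Gamma_k=\infty$, $D_k=\underline\mu\eps$ and $\Delta_0=2\mu_0\eps$. We have $D_\sigma/\beta_\sigma=\underline\mu\sqrt{M_\sigma}/6\ge M_\sigma^{1/4}$. By part (b) of that lemma, the gaps of $A$ are at least $\ell_\sigma/5$, where $\ell_k=1+\lceil\log_{1/\gamma}M_k\rceil$. Lemma~\ref{lem:compare}(a) and (c) give $\sum_{\sigma\in A}1/M_\sigma\le5W_\ell(\infty)<\infty$, and this bound is independent of $\eps$. For small $\eps$, Lemma~\ref{lem:slow}(a) forces $T_\eps=\infty$.
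\end{proof}

Published mechanisms therefore differ in their first-order guarantees. The resetting rule can fail for $M_k\asymp k\ln k$, where every strongly admissible rule has $\liminf_k\norm{g_k}=0$.

\subsection{Summary}

Table~\ref{tab:summary} lists the exact guarantees for three classes of weakly admissible rules.

\begin{table}[ht]
\centering\small
\caption{Convergence thresholds, and worst-case orders of $T_\eps$ for $M_k\asymp(k+1)^p$. The first row is known \cite{Powell84,Toint88,DHO}, as is sufficiency in the last row \cite{RB1}.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Restriction & $\liminf\norm{g_k}=0$ guaranteed iff & $0\le p<1$ & $p=1$\\
\midrule
Bounded expansion factor & $\sum1/M_k=\infty$ & $\eps^{-2/(1-p)}$ & $\exp\Theta(\eps^{-2})$\\[2pt]
Bounded radius & $\sum1/(M_k\ln(1+M_k))=\infty$ & $(\eps^{-2}\ln\eps^{-1})^{1/(1-p)}$ & $\exp\exp\Theta(\eps^{-2})$\\[2pt]
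None & $\sup M_k<\infty$ & no bound & no bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The effect of radius expansion on first-order guarantees is measured by sampling the series $\sum_k1/M_k$ once for each period needed to undo an expansion. Convergence is guaranteed exactly when the sampled series diverges, and its partial sums give the worst-case complexity. For analytic objectives and bounded iterates, the conclusion improves from $\liminf$ to $\lim$ for Hessian growth up to $\sqrt k$, and no larger power will do.

Our negative results concern the class of all model Hessians with $\norm{H_k}\le M_k$, where $k$ counts rejected iterations as well. The matrices in the examples are chosen adversarially, and in Lemma~\ref{lem:slow} they change after rejected steps. We have not determined whether a specific quasi-Newton formula can produce such behaviour.

\begin{thebibliography}{99}

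\bibitem{AMA05} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{AB09} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Mathematical Programming}, 116:5--16, 2009.

\bibitem{CGT22} C. Cartis, N. I. M. Gould and Ph. L. Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.

\bibitem{CGT00} A. R. Conn, N. I. M. Gould and Ph. L. Toint. \emph{Trust-Region Methods}. SIAM, 2000.

\bibitem{CLR18} F. E. Curtis, Z. Lubberts and D. P. Robinson. Concise complexity analyses for trust region methods. \emph{Optimization Letters}, 12(8):1713--1724, 2018.

\bibitem{DHKO} Y. Diouane, M. L. Habiboullah, A. Khouna and D. Orban. Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness. arXiv:2609.33238, 2026.

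\bibitem{DHO} Y. Diouane, M. L. Habiboullah and D. Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. Cahier du GERAD G-2024-43, 2024.

\bibitem{GYY15} G. N. Grapiglia, J. Yuan and Y. Yuan. On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. \emph{Mathematical Programming}, 152:491--520, 2015.

\bibitem{LO} G. Leconte and D. Orban. Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151, revised 2025.

\bibitem{Loj63} S. \L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, Paris, 1963.

\bibitem{Powell84} M. J. D. Powell. On the global convergence of trust region algorithms for unconstrained minimization. \emph{Mathematical Programming}, 29(3):297--303, 1984.

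\bibitem{Powell10} M. J. D. Powell. On the convergence of a wide range of trust region methods for unconstrained optimization. \emph{IMA Journal of Numerical Analysis}, 30(1):289--301, 2010.

\bibitem{RB1} J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

\bibitem{RB2} J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.

\bibitem{Toint88} Ph. L. Toint. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. \emph{IMA Journal of Numerical Analysis}, 8(2):231--252, 1988.

\bibitem{Yuan98} Y. Yuan. An example of non-convergence of trust region algorithms. In \emph{Advances in Nonlinear Programming}, pages 205--215. Springer, 1998.

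\end{thebibliography}

\end{document}
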